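\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{geometry}
\usepackage{array,booktabs}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cU}{\mathcal U}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\hth}{\widehat\theta}
\newcommand{\Sb}{\overline S}
\newcommand{\St}{\widetilde S}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\gap}{gap}

\begin{document}

\title{Meta-LinEXP3 without Matrix Concentration:\\
A Short Proof of the Transfer Regret Theorem}
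\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Meta-LinEXP3, due to Li, Xu, and Xie, carries a softmax prior from one
adversarial linear contextual bandit task to the next. Its transfer theorem
bounds the total regret in terms of the accuracy of this prior, for both known
and unknown context distributions. In the unknown case, the existing proof uses
the matrix Bernstein inequality, analyzes a good event and a failure event
separately, and needs a stability condition on the learning rate. We give a
short, self-contained proof of the whole theorem that uses none of these. Bias
and stability are both controlled by the spread of a linear score over one
context set, and the empirical second moment is handled by a deterministic
comparison and the variance of a sample mean. The algorithm, tuning, and
constants are unchanged. The conclusion is slightly stronger, since the failure
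remainder and one feasibility hypothesis disappear.
\end{abstract}

\noindent\textbf{Keywords:} Meta-learning, adversarial linear contextual
bandits, LinEXP3, exponential weights, Hoeffding's lemma

\section{Introduction}

In an adversarial linear contextual bandit (ALCB), a learner repeatedly picks
one of $k$ random context vectors and pays its inner product with a hidden loss
vector chosen by an adversary \cite{NO,LWZ}. When many such tasks arrive in
sequence, the earlier ones may indicate which actions will be good in the next.

Li et al.\ \cite{LXX} quantify this benefit for their algorithm Meta-LinEXP3.
Their main result \cite[Theorem~5.7]{LXX} converts the accuracy of the prior on
task $s$ into a number $B_s$. Over tasks of $n$ rounds, the regret is of order
$\sqrt n\sum_s\sqrt{B_s}$ with their known-distribution estimator PC-KDE. It has
leading order $n^{2/3}\sum_sB_s^{1/3}$ with their unknown-distribution estimator
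PRME. The theorem rests on one per-task bound for each estimator.

The heaviest part of their proof concerns PRME. It first bounds the estimated
scores uniformly, so that the exponential can be expanded. It then applies the
matrix Bernstein inequality \cite{Tropp} to the empirical second moment of the
contexts. Variance and bias are estimated on the concentration event, and both
are estimated again on its complement. These steps leave a feasibility
hypothesis and a failure remainder in the statement.

\textbf{Contributions.} We prove the transfer theorem and both per-task bounds
from first principles. The simplification has three parts.
\begin{enumerate}
\item One telescoping identity gives a regret decomposition with no condition on
the size of the scores (Lemma~\ref{lem:decomp}).
\item For PRME, both error terms of this decomposition are bounded through the
same one-line estimate \eqref{eq:osc}, which does not involve the learner's
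policy.
\item The regularized moment is compared with the true moment on every sample
path, up to a random factor whose second moment is immediate
(Lemma~\ref{lem:ridge}). This replaces matrix concentration and the two-event
analysis.
\end{enumerate}
The last two parts are needed together to keep the constants. The random factor
multiplies the variance bound by $11/8$. Hoeffding's lemma lowers the coefficient
of that bound from $e-2$ to $1/2$, and $11/16<e-2$. The PC-KDE moment calculation
and the margin calculation were already elementary. We include condensed
versions of the arguments of \cite{LXX} for them and claim no new idea there.

Section~2 discusses earlier work, Sections~3--4 recall the model and the
algorithm, Section~5 states the guarantees, and Section~6 concludes.
Appendix~\ref{app:proofs} contains all proofs.

\section{Related Work}

\textbf{Adversarial Linear Contextual Bandits.} LinEXP3, its inverse-propensity
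estimator, and the ghost-sample argument used below come from Neu and
Olkhovskaya \cite{NO}. Liu et al.\ \cite{LWZ} use a policy-centered estimator
built from past contexts. They and van Erven et al.\ \cite{EMOW} reach $\sqrt n$
single-task rates for unknown distributions with other algorithms. The
restriction on score size is a known obstacle, which Dai et al.\ \cite{Dai} and
Liu et al.\ \cite{LWZ} address by changing the estimator or the regularizer. Here
the algorithm is kept as it is.

\textbf{Meta-Learning for Bandit Problems.} Khodak et al.\ \cite{Khodak} study
online-within-online learning for adversarial bandits with a fixed action set.
The model, algorithm, estimators, and transfer theorem considered here are those
of Li et al.\ \cite{LXX}, whose proof is the only earlier one we know.

\textbf{Proof Techniques.} Splitting the regret of exponential weights into a
prior term and mixability gaps, and bounding the gaps by Hoeffding's lemma, is
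classical \cite{CBL,RVGK}. Comparisons of regularized empirical and population
covariances through Hilbert--Schmidt estimates are common in kernel regression
\cite{CDV,LGZ}. Mourtada and Rosasco \cite{MR} avoid matrix concentration for
ridge regression by a different argument, based on exchangeability. What we add
is a comparison suited to the clipped matrix in PRME, and the observation that
it combines with Hoeffding's lemma to give the stated constants.

\section{Preliminaries}

\subsection{Notation}

There are $m$ tasks, each with $n$ rounds and $k\ge2$ actions, and
$[k]=\{1,\ldots,k\}$. We write $\|\cdot\|$ for Euclidean and operator norms,
$\|\cdot\|_F$ for the Frobenius norm, $\|w\|_M^2=w^\top Mw$, $M^\dagger$ for the
pseudoinverse, and $\preceq$ for the positive semidefinite order.

The context law $\cD$ on $\mathbb R^d$ has bounded support, with largest norm $L$
and diameter $\Delta$. For $b\sim\cD$, put $S=\E[bb^\top]$,
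$C=\operatorname{Cov}(b)$, and $\cU=\operatorname{range}(C)$. The subspace $\cU$
is spanned by the differences of support points, and $P_\cU$ denotes the
orthogonal projection onto it. We assume $\Delta>0$, since otherwise all actions
have the same loss.

\subsection{Online-within-Online ALCB Problem}

In round $t$ of task $s$, the environment fixes $\theta_{s,t}\in\mathbb R^d$ and
then shows a context set $\cB_{s,t}=(b_{s,t,a})_{a\in[k]}\sim\cD^k$. The learner
picks $A_{s,t}$ and observes $\ell_{s,t}=\ip{b_{s,t,A_{s,t}}}{\theta_{s,t}}$. The
sigma-field $\cH_{s,t}$ records everything determined before $\cB_{s,t}$ is
drawn, including $\theta_{s,t}$ and any later loss vectors that are already
fixed. The set $\cB_{s,t}$ is independent of $\cH_{s,t}$.

A policy maps context sets measurably to actions. A \emph{comparator} for task
$s$ is a policy that may depend on $\cH_{s,1}$. Given a class $\Pi$ of
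deterministic policies, define
\[
 \Reg_s(\pi)=\E\sum_{t=1}^n
 \ip{b_{s,t,A_{s,t}}-b_{s,t,\pi(\cB_{s,t})}}{\theta_{s,t}},
 \qquad
 \Reg_{1:m}=\sum_{s=1}^m\sup_{\pi\in\Pi}\Reg_s(\pi).
\]

\section{The Meta-LinEXP3 Algorithm}

\subsection{Overall Algorithm Structure}

Task $s$ uses a vector $h_s$ computed from earlier tasks and deterministic
parameters $\mu_s\ge0$, $\eta_s>0$, $\gamma_s\in(0,1)$. The rule that produces
$h_s$ plays no role in the analysis. For a context set $\cB=(b_a)_{a\in[k]}$,
define distributions on $[k]$ by
\begin{align*}
 r_s(a\mid\cB)&\propto\exp\bigl(-\mu_s\ip{b_a}{h_s}\bigr),\\
 q_{s,t}(a\mid\cB)&\propto r_s(a\mid\cB)
   \exp\Bigl(-\eta_s\sum_{j<t}\ip{b_a}{\hth_{s,j}}\Bigr),\\
 p_{s,t}(a\mid\cB)&=(1-\gamma_s)q_{s,t}(a\mid\cB)+\gamma_s/k.
\end{align*}
The learner draws $A_{s,t}$ from $p_{s,t}(\cdot\mid\cB_{s,t})$ and forms one of
the following estimates $\hth_{s,t}$.

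\subsection{Loss Estimators}

Let $x_{s,t}$ and $H_{s,t}$ be the mean and covariance of the selected context
$b_{s,t,A_{s,t}}$ given $\cH_{s,t}$. They are determined by $\cD$ and $p_{s,t}$.
The policy-centered known-distribution estimator (PC-KDE) is
\[
 \hth_{s,t}=H_{s,t}^\dagger\,(b_{s,t,A_{s,t}}-x_{s,t})\,\ell_{s,t}.
\]

For unknown $\cD$, suppose $S\succeq\lambda I$ for a known $\lambda>0$. Let
$\Sb_{s,t}$ be the average of $bb^\top$ over the $N_{s,t}=k(n(s-1)+t-1)$ contexts
of all earlier rounds, with $\Sb_{1,1}=0$. Given a deterministic ridge sequence
$(\beta_N)_{N\ge0}$, obtain $\St_{s,t}$ from $\Sb_{s,t}$ by keeping the
eigenvectors and replacing each eigenvalue $\sigma$ with
$\max\{\sigma+\beta_{N_{s,t}},\lambda\}$. The past-only regularized moment
estimator (PRME) is
\[
 \hth_{s,t}=\frac{\St_{s,t}^{-1}\,b_{s,t,A_{s,t}}\,\ell_{s,t}}
 {k\,p_{s,t}(A_{s,t}\mid\cB_{s,t})}.
\]
We allow any ridge such that
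\begin{equation}\label{eq:ridge}
 \beta_0\ge L^2,\qquad \beta_N\ge L^2\sqrt{\frac{8}{3N}}\quad(1\le N\le N_{m,n}).
\end{equation}
The choice in \cite{LXX} is $\beta_N=\xi_N$, where $\delta\in(0,1)$ and
\[
 \Lambda=\log\frac{2dmn}{\delta},\qquad \xi_0=L^2,\qquad
 \xi_N=L^2\left[\frac{\Lambda}{3N}
 +\sqrt{\frac{2\Lambda}{N}+\frac{\Lambda^2}{9N^2}}\right].
\]
It satisfies \eqref{eq:ridge}: if $N_{m,n}\ge1$, then $mn\ge2$ and
$2\Lambda\ge2\log4>8/3$.

\section{Theoretical Analysis}

\subsection{Common Assumptions and Transfer Complexity}

The following assumption is in force throughout.

\begin{assumption}[Bounded losses and predictable prior]\label{ass:basic}
Almost surely, $\|\theta_{s,t}\|\le R$, $|\ip{b}{\theta_{s,t}}|\le Y$, and
$\ip{b-b'}{\theta_{s,t}}\le G$ for all $b,b'$ in the support of $\cD$. The vector
$h_s$ is $\cH_{s,1}$-measurable and $\|h_s\|\le1$.
\end{assumption}

Let $\cB^0=(b_a)_{a\in[k]}\sim\cD^k$ be a ghost set, independent of everything
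else. The transfer complexity of a comparator is
\[
 \Gamma_s(\pi)=\E\bigl[-\log r_s(\pi(\cB^0)\mid\cB^0)\bigr].
\]
Fix $\zeta\in(0,1]$ and let $\psi(\zeta)=(e^\zeta-1-\zeta)/\zeta^2$.

\subsection{Known Context Distribution: PC-KDE}

Let $d_\cU=\dim\cU$, let $\lambda_+$ be the least positive eigenvalue of $C$, and
set
\[
 \kappa_\cU=\Delta^2/\lambda_+,\qquad
 A_\zeta=\psi(\zeta)d_\cU Y^2+Y\kappa_\cU G/\zeta.
\]
The first result restates Theorem~5.3 and Corollary~5.4 of \cite{LXX}.

\begin{theorem}[PC-KDE bound]\label{thm:pc}
PC-KDE satisfies $\E[\hth_{s,t}\mid\cH_{s,t}]=P_\cU\theta_{s,t}$. If
$\eta_sY\kappa_\cU\le\zeta\gamma_s$, then for every comparator $\pi$,
\begin{equation}\label{eq:pc}
 \Reg_s(\pi)\le\frac{(1-\gamma_s)\Gamma_s(\pi)}{\eta_s}
 +\psi(\zeta)\eta_sd_\cU Y^2n+\gamma_sGn.
\end{equation}
In particular, $\Reg_s(\pi)\le2\sqrt{nA_\zeta\bar\Gamma_s}$ whenever
$\Gamma_s(\pi)\le\bar\Gamma_s$ and
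\begin{equation}\label{eq:pc-tune}
 \eta_s=\sqrt{\bar\Gamma_s/(nA_\zeta)},\qquad
 \gamma_s=\eta_sY\kappa_\cU/\zeta<1.
\end{equation}
\end{theorem}

\subsection{Unknown Context Distribution: PRME}

Put $\kappa=L^2/\lambda$ and $\chi=\min\{k,\kappa\}$.

\begin{theorem}[PRME bound]\label{thm:pr}
Suppose $S\succeq\lambda I$ and PRME is run with a ridge satisfying
\eqref{eq:ridge}. For all $\eta_s>0$, $\gamma_s\in(0,1)$, and every comparator
$\pi$,
\begin{equation}\label{eq:pr}
 \Reg_s(\pi)\le\frac{\Gamma_s(\pi)}{\eta_s}
 +\frac{11}{16}\,\frac{\eta_s\chi dY^2n}{\gamma_s}+\gamma_sGn
 +4R\sqrt{\frac\chi\lambda}\sum_{t=1}^n\beta_{N_{s,t}}.
\end{equation}
In particular, let $\Gamma_s(\pi)\le\bar\Gamma_s$ and
$V_s=\{\psi(1)\chi dY^2G\bar\Gamma_s\}^{1/3}n^{2/3}>0$. The first three terms
total at most $3V_s$ when
\begin{equation}\label{eq:pr-tune}
 \eta_s=\bar\Gamma_s/V_s,\qquad \gamma_s=V_s/(Gn)<1.
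\end{equation}
\end{theorem}

The parameters \eqref{eq:pr-tune} are those of \cite[Theorem~5.5]{LXX}. Taking
$\beta_N=\xi_N$ gives that theorem with its failure remainder $f_s$ replaced by
zero, and without its hypothesis
$\kappa^3\bar\Gamma_sG\le\psi(1)^2(\chi d)^2Yn$.

\subsection{Meta Transfer Analysis}

Let $\Theta_s=n^{-1}\sum_t\theta_{s,t}$ and
$v_s=P_\cU\Theta_s/\|P_\cU\Theta_s\|$. The policy $\pi_s$ minimizes
$\ip{b_a}{v_s}$ over $a$, with a fixed rule for ties, and
\[
 \gap_s=\min_{a\ne\pi_s(\cB^0)}\ip{b_a-b_{\pi_s(\cB^0)}}{v_s}.
\]

\begin{assumption}[Margin condition]\label{ass:margin}
The loss vectors of task $s$ are $\cH_{s,1}$-measurable and
$P_\cU\Theta_s\ne0$. For all $s$ and $x>0$ we have
$\mathbb P(\gap_s\le x)\le F(x)$, where $F:[0,\infty)\to[0,1]$ is nondecreasing
and $F(x)\to0$ as $x\downarrow0$.
\end{assumption}

In \cite{LXX} the gap inequality is assumed conditionally on the pre-task
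information, which implies the form above. Define
$\Phi_F(\mu)=\int_0^\infty e^{-y}F(y/\mu)\,dy$.

\begin{theorem}[Meta-LinEXP3 transfer regret]\label{thm:main}
Let Assumption~\ref{ass:margin} hold and let $\mu_1=0$. For $s\ge2$, suppose
$\mu_s>0$ and $\mathbb P(\|h_s-v_s\|>\varepsilon_s)\le\delta_s$, where
$\varepsilon_s>0$ and $\delta_s\in[0,1]$ are deterministic. Put
\[
 B_1=\log k,\qquad
 B_s=(k-1)e^{\mu_s\Delta\varepsilon_s}\Phi_F(\mu_s)
 +\delta_s(\log k+\mu_s\Delta)\quad(s\ge2).
\]
\begin{enumerate}
\item[(i)] Every task has $\Gamma_s(\pi_s)\le B_s$.
\item[(ii)] PC-KDE, tuned by \eqref{eq:pc-tune} with $\bar\Gamma_s=B_s$,
satisfies
\[
 \Reg_{1:m}\le2\sqrt{nA_\zeta}\sum_{s=1}^m\sqrt{B_s}.
\]
\item[(iii)] PRME as in Theorem~\ref{thm:pr}, tuned by \eqref{eq:pr-tune} with
$\bar\Gamma_s=B_s$, satisfies
\[
 \Reg_{1:m}\le3\{\psi(1)\chi dY^2G\}^{1/3}n^{2/3}\sum_{s=1}^mB_s^{1/3}
 +4R\sqrt{\frac\chi\lambda}\sum_{j=0}^{mn-1}\beta_{kj}.
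\]
\item[(iv)] If $\mu_s\to\infty$, $\limsup_s\mu_s\varepsilon_s<\infty$, and
$\delta_s(1+\mu_s)\to0$, then $B_s\to0$, and both $\sum_{s\le m}\sqrt{B_s}$ and
$\sum_{s\le m}B_s^{1/3}$ are $o(m)$.
\end{enumerate}
\end{theorem}

With $\beta_N=\xi_N$, this contains \cite[Theorem~5.7]{LXX}. One may instead take
equality in \eqref{eq:ridge}. That ridge needs neither a confidence level nor the
horizon. Since $\sum_{j=1}^{mn}j^{-1/2}\le2\sqrt{mn}$, the last sum in (iii) is
then at most $L^2(1+4\sqrt{mn/k})$, with no logarithmic factor.
Table~\ref{tab:compare} compares the two proofs.

\begin{table}[ht]
\centering\small
\caption{Steps in which the two proofs differ. All rows but the first concern
PRME.}\label{tab:compare}
\begin{tabular}{>{\raggedright\arraybackslash}p{0.22\textwidth}
>{\raggedright\arraybackslash}p{0.36\textwidth}
>{\raggedright\arraybackslash}p{0.31\textwidth}}
\toprule
Step & Li et al.\ \cite{LXX} & This paper\\
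\midrule
Decomposition & Changing-prior lemma, then a bias lemma & One telescoping
identity\\
Score size & Uniform bound and a feasibility condition & No condition\\
Empirical moment & Matrix Bernstein inequality & Variance of a sample mean\\
Variance and bias & Each bounded on two events, using policy-dependent moments &
Each bounded once, using \eqref{eq:osc}\\
Failure remainder & $\sum_sf_s$ & None\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

The transfer theorem for Meta-LinEXP3 is a statement about expected regret, and
the mean square error of the empirical moment is enough to prove it. The
resulting argument is elementary and removes a hypothesis and an error term. It
does not improve the $n^{2/3}$ rate of PRME, and prior accuracy remains an
assumption, as in \cite{LXX}. We have not treated the supplementary results in
the appendix of that paper, such as its data-dependent refinements and its
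projection estimator.

\appendix
\section{Proofs of the Theoretical Results}\label{app:proofs}

Until Section~\ref{app:transfer} we fix a task, omit the index $s$, and write
$\E_t=\E[\,\cdot\mid\cH_t]$. The vectors $b_a$ are the ghost contexts, and
$b_{t,a}$ are the real ones.

\subsection{Regret Decomposition on the Ghost Set}

Let $q_{t,a}=q_t(a\mid\cB^0)$, $p_{t,a}=p_t(a\mid\cB^0)$, and
$c_t=\sum_aq_{t,a}b_a$. Define
\[
 \osc(w)=\max_{a,a'}\ip{b_a-b_{a'}}{w},\qquad
 u_t=\E_t\hth_t-\theta_t,\qquad
 J_t=\log\sum_aq_{t,a}e^{-\eta\ip{b_a-c_t}{\hth_t}}.
\]

\begin{lemma}[Decomposition]\label{lem:decomp}
For any bounded estimator and any comparator $\pi$,
\[
 \Reg(\pi)\le(1-\gamma)\left[\frac{\Gamma(\pi)}{\eta}
 +\sum_{t=1}^n\Bigl(\frac{\E J_t}{\eta}+\E\osc(u_t)\Bigr)\right]+\gamma Gn.
\]
\end{lemma}

\begin{proof}
Put $a^\star=\pi(\cB^0)$. Given $\cH_t$, the sets $\cB_t$ and $\cB^0$ have the
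same law, so
\[
 \Reg(\pi)=\sum_t\E\sum_ap_{t,a}\ip{b_a-b_{a^\star}}{\theta_t}
 \le(1-\gamma)\sum_t\E\ip{c_t-b_{a^\star}}{\theta_t}+\gamma Gn.
\]
The vector $c_t-b_{a^\star}$ is determined by $\cH_t$ and $\cB^0$, and given
these, $\hth_t$ has mean $\theta_t+u_t$. Hence
\[
 \E\ip{c_t-b_{a^\star}}{\theta_t}
 \le\E\ip{c_t-b_{a^\star}}{\hth_t}+\E\osc(u_t).
\]
Finally, the weight update is the identity
\[
 \eta\ip{c_t-b_{a^\star}}{\hth_t}
 =\log\frac{q_{t+1,a^\star}}{q_{t,a^\star}}+J_t.
\]
Summed over $t$, the logarithms telescope to at most
$-\log r(a^\star\mid\cB^0)$, whose mean is $\Gamma(\pi)$.
\end{proof}

\subsection{Known-Distribution Estimator}

\begin{proof}[Proof of Theorem~\ref{thm:pc}]
Since $x_t$ is an average of support points, every support point $b$ has
$b-x_t\in\cU$ and $\|b-x_t\|\le\Delta$. Since $p_t\ge\gamma/k$,
\[
 H_t\succeq\gamma\,\E_{b\sim\cD}[(b-x_t)(b-x_t)^\top]\succeq\gamma C.
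\]
Thus $H_t$ has range $\cU$ and $\|H_t^\dagger\|\le1/(\gamma\lambda_+)$. Given
$\cH_t$, the vector $y_t=b_{t,A_t}-x_t$ has mean zero and covariance $H_t$, so
\[
 \E_t\hth_t=H_t^\dagger\,\E_t[y_t(y_t+x_t)^\top]\,\theta_t=P_\cU\theta_t.
\]
Therefore $u_t\perp\cU$ and $\osc(u_t)=0$.

The scores $z_a=\eta\ip{b_a-x_t}{\hth_t}$ satisfy
$|z_a|\le\eta Y\kappa_\cU/\gamma\le\zeta$. By $\log x\le x-1$ and the exponential
series,
\[
 J_t=\log\sum_aq_{t,a}e^{-z_a}+\sum_aq_{t,a}z_a
 \le\sum_aq_{t,a}(e^{-z_a}-1+z_a)\le\psi(\zeta)\sum_aq_{t,a}z_a^2.
\]
Using $(1-\gamma)q_{t,a}\le p_{t,a}$ and integrating out the ghost set gives
\[
 (1-\gamma)\E J_t\le\psi(\zeta)\eta^2\,\E\|\hth_t\|_{H_t}^2
 \le\psi(\zeta)\eta^2Y^2\,\E[y_t^\top H_t^\dagger y_t]
 =\psi(\zeta)\eta^2Y^2d_\cU.
\]
Lemma~\ref{lem:decomp} now yields \eqref{eq:pc}. Under \eqref{eq:pc-tune}, its
right side is at most
$\bar\Gamma/\eta+\eta nA_\zeta=2\sqrt{nA_\zeta\bar\Gamma}$.
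\end{proof}

\subsection{Unknown-Distribution Estimator}

Fix a round $t$ and abbreviate $N=N_t$, $\beta=\beta_N$, $\Sb=\Sb_t$, and
$\St=\St_t$. Set
\[
 X=\|\Sb-S\|/\beta,\qquad Z=\max\{1,X\}.
\]

\begin{lemma}[Pathwise ridge comparison]\label{lem:ridge}
On every sample path, $S\preceq Z\St$ and $\|\St-S\|\le(Z+X)\beta$. Moreover,
$\E Z^2\le11/8$ and $\E[Z(Z+X)]\le2$.
\end{lemma}

\begin{proof}
Because $Z\ge X$, $Z\ge1$, and $\Sb\succeq0$,
\[
 \lambda I\preceq S\preceq\Sb+Z\beta I\preceq Z(\Sb+\beta I)\preceq Z\St.
\]
This chain also shows that $\max\{\sigma+\beta,\lambda\}\le\sigma+Z\beta$ for
each eigenvalue $\sigma$ of $\Sb$. Hence $\|\St-\Sb\|\le Z\beta$, and the
triangle inequality gives the second claim.

If $N=0$, then $X=\|S\|/\beta\le1$ and $Z=1$, so both moment bounds hold. If
$N\ge1$, then $\Sb$ is the mean of $N$ independent copies of $bb^\top$, and
\eqref{eq:ridge} gives
\[
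 \E X^2\le\frac{\E\|\Sb-S\|_F^2}{\beta^2}
 =\frac{\E\|bb^\top-S\|_F^2}{N\beta^2}\le\frac{L^4}{N\beta^2}\le\frac38.
\]
From $Z^2\le1+X^2$ and $ZX=\max\{X,X^2\}\le\frac14+X^2$ we get $\E Z^2\le11/8$
and $\E[ZX]\le5/8$.
\end{proof}

We also use Hoeffding's lemma \cite[Lemma~A.1]{CBL}: if $W$ takes values in an
interval of length $D$, then $\log\E e^{\eta(W-\E W)}\le\eta^2D^2/8$ for every
real $\eta$. (The left side and its derivative vanish at $\eta=0$. Its second
derivative is the variance of a law on that interval, so it is at most $D^2/4$.)

\begin{proof}[Proof of Theorem~\ref{thm:pr}]
For a fixed vector $w$, the quantity $\max_a\ip{b_a}{w}^2$ is at most
$\sum_a\ip{b_a}{w}^2$, which has mean $k\|w\|_S^2$. It is also at most
$L^2\|w\|^2\le\kappa\|w\|_S^2$. Since $\osc(w)\le2\max_a|\ip{b_a}{w}|$,
\begin{equation}\label{eq:osc}
 \E_{\cB^0}\bigl[\osc(w)^2\bigr]\le4\chi\|w\|_S^2.
\end{equation}
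We apply this to $\hth_t$ and to $u_t$. Both are bounded and independent of
$\cB^0$.

\emph{Stability.} From $kp_t\ge\gamma$ and $S\preceq Z\St$,
\[
 \E_t\|\hth_t\|_S^2
 \le\E_t\sum_a\frac{Y^2\|\St^{-1}b_{t,a}\|_S^2}{k^2p_t(a\mid\cB_t)}
 \le\frac{Y^2}{\gamma}\tr\bigl[(\St^{-1/2}S\St^{-1/2})^2\bigr]
 \le\frac{dY^2Z^2}{\gamma}.
\]
Hoeffding's lemma for $a\sim q_t(\cdot\mid\cB^0)$ gives
$J_t\le\eta^2\osc(\hth_t)^2/8$. By \eqref{eq:osc} and Lemma~\ref{lem:ridge},
\[
 \frac{\E J_t}{\eta}\le\frac{\eta\chi}{2}\,\E\|\hth_t\|_S^2
 \le\frac{11}{16}\,\frac{\eta\chi dY^2}{\gamma}.
\]

\emph{Bias.} The propensities cancel in the mean, so
$\E_t\hth_t=\St^{-1}S\theta_t$ and $u_t=\St^{-1}(S-\St)\theta_t$. Using
Lemma~\ref{lem:ridge}, $\St\succeq\lambda I$, and $\sqrt Z\le Z$,
\[
 \|u_t\|_S\le\sqrt Z\,\|u_t\|_{\St}
 =\sqrt Z\,\|(S-\St)\theta_t\|_{\St^{-1}}
 \le\frac{R\beta}{\sqrt\lambda}\,Z(Z+X).
\]
By \eqref{eq:osc}, Jensen's inequality over $\cB^0$, and Lemma~\ref{lem:ridge},
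\[
 \E\osc(u_t)\le2\sqrt\chi\,\E\|u_t\|_S\le4R\beta\sqrt{\chi/\lambda}.
\]

Inserting both estimates in Lemma~\ref{lem:decomp} proves \eqref{eq:pr}. Under
\eqref{eq:pr-tune}, each of $\bar\Gamma/\eta$, $\psi(1)\eta\chi dY^2n/\gamma$,
and $\gamma Gn$ equals $V$. The tuned bound follows from $11/16<e-2=\psi(1)$.
\end{proof}

\subsection{Transfer across Tasks}\label{app:transfer}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) The first prior is uniform, so $\Gamma_1(\pi_1)=\log k$. For $s\ge2$ and
$a^\star=\pi_s(\cB^0)$,
\[
 -\log r_s(a^\star\mid\cB^0)
 =\log\Bigl(1+\sum_{a\ne a^\star}e^{-\mu_s\ip{b_a-b_{a^\star}}{h_s}}\Bigr).
\]
Each inner product here is at least $-\Delta$. When
$\|h_s-v_s\|\le\varepsilon_s$, each is at least $\gap_s-\Delta\varepsilon_s$.
With $\log(1+x)\le x$, this gives the pointwise bound
\[
 -\log r_s(a^\star\mid\cB^0)
 \le(k-1)e^{\mu_s\Delta\varepsilon_s}e^{-\mu_s\gap_s}
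 +(\log k+\mu_s\Delta)\,\mathbf 1\{\|h_s-v_s\|>\varepsilon_s\}.
\]
Its expectation is at most $B_s$, because
\[
 \E e^{-\mu_s\gap_s}=\int_0^\infty e^{-y}\,\mathbb P(\mu_s\gap_s\le y)\,dy
 \le\Phi_F(\mu_s).
\]

(ii), (iii) The policy $\pi_s$ is $\cH_{s,1}$-measurable, so it is a comparator.
Since context differences lie in $\cU$, it minimizes $\ip{b_a}{\Theta_s}$ over
$a$. For every $\pi\in\Pi$, therefore,
\[
 \Reg_s(\pi)-\Reg_s(\pi_s)
 =n\,\E\ip{b_{\pi_s(\cB^0)}-b_{\pi(\cB^0)}}{\Theta_s}\le0.
\]
Thus $\Reg_{1:m}\le\sum_s\Reg_s(\pi_s)$. By (i), Theorem~\ref{thm:pc} or
Theorem~\ref{thm:pr} applies to each term with $\bar\Gamma_s=B_s$. In (iii), the
sample sizes $N_{s,t}$ run once through $0,k,\ldots,k(mn-1)$.

(iv) Dominated convergence gives $\Phi_F(\mu_s)\to0$. The factor
$e^{\mu_s\Delta\varepsilon_s}$ is bounded and
$\delta_s(\log k+\mu_s\Delta)\to0$, so $B_s\to0$. The averages of the null
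sequences $\sqrt{B_s}$ and $B_s^{1/3}$ then tend to zero.
\end{proof}

\end{document}
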